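# Domain Adaptation Meets Many Protected Attributes: The Price of Splitting Is $d^2/k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mukherjee, Petersen, Yurochkin and Sun showed that, in a factor model with one binary protected attribute, aligning a linear representation across the two groups makes it individually fair. They left open how the data should be split into domains in general. We determine how much any splitting strategy can guarantee with $d$ protected attributes and $k$ domains.

(i) We construct a population in which every split admits a linear feature that owes about 99% of its variance to the protected attributes, yet is aligned to within $O(k\log d/d^2)$ in total variation, Wasserstein distance and the first two moments.

(ii) For every population we construct a split under which unfairness is at most $O(d^2/k)$ times misalignment. This factor is optimal up to a constant.

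Both results hold for $2\le k\le d^{1-\gamma}$, for any fixed $\gamma>0$. The lower bound combines a constrained random walk with an ellipsoid fitting theorem that holds simultaneously on all subspaces of small codimension.

## 1 Introduction

Distribution alignment is an inexpensive route to individual fairness (IF). It needs no fair metric, only a split of the training data into domains. Mukherjee *et al.* [1, Section 3] justify it in the factor model $X=AU+bZ+\epsilon$ with binary $Z$: if $\Phi X$ has the same law in the groups $Z=0$ and $Z=1$, then $\Phi b=0$. With many protected attributes there is no canonical split, and in practice alignment is never exact. This raises two questions:

1. Can a well-chosen split make approximate alignment imply approximate IF, however many attributes there are?
2. If not, what is the best guarantee that some split always provides?

The Toxicity experiment in [1] shows what is at stake. There are 50 identity tokens, and the two domains are the comments with and without such a token. The best alignment method raises prediction consistency from 62.1% to 65.4%, while a method that uses a fair metric reaches 77.3%. The authors suggest that better splits could help, and name the study of partitioning strategies as future work. We give a worst-case answer:

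1. **No split suffices.** On a suitable population, any two-domain split admits a linear feature with misalignment $O(\log d/d^2)$ whose sign changes with probability above 49% when only the protected attributes are resampled (Theorem 2.4).
2. **The exact price is $d^2/k$.** A split built from Lewis weights matches our lower bound on the ratio of unfairness to misalignment, assuming only finite second moments (Theorem 3.1 and Corollary 3.2).

Throughout, $c$ and $C$ denote positive absolute constants, and "large $d$" means that $d$ exceeds an absolute constant.

## 2 Hiding Unfairness from Every Split

We use the factor model of [1] with a vector of protected attributes:
$$X=AU+BZ+\epsilon,\qquad Z\in\mathbb R^d. \tag{1}$$
Here $U,Z,\epsilon$ are independent and have finite second moments.

A **split** is a random label $S\in\{1,\dots,k\}$ such that $(Z,S)$ is independent of $(U,\epsilon)$. Thus domains are assigned from the protected attributes by any deterministic or randomized rule, which may be designed with full knowledge of the model. We write $1_s$ for the indicator of $\{S=s\}$.

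A **feature** is an affine function $Y$ of $X$ with mean 0 and variance 1. Let $Y'$ be its value after $Z$ is replaced by an independent copy, with $U$ and $\epsilon$ unchanged. The **unfairness** of $Y$ is
$$\operatorname{Unf}(Y)=\tfrac12\,\mathbb E(Y-Y')^2\in[0,1].$$
This is the share of the variance of $Y$ that is due to $Z$. It vanishes exactly when $Y$ ignores the protected attributes.

Let $\mathcal H$ consist of all measurable functions $h:\mathbb R\to[-1,1]$, all 1-Lipschitz functions, and $h(y)=y^2$. The **misalignment** of $Y$ is
$$\Delta(Y;S)=\sum_{s}\sup_{h\in\mathcal H}\big|\operatorname{Cov}(1_s,h(Y))\big|
=\sum_s \mathbb P(S=s)\sup_{h\in\mathcal H}\big|\mathbb E[h(Y)\mid S=s]-\mathbb Eh(Y)\big|. \tag{2}$$
The three kinds of test function correspond to adversarial [2], Wasserstein [3] and moment-based [4] alignment. We write $\Delta_{\rm mom}\le\Delta$ for the version that uses only $y$ and $y^2$.

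For one balanced binary attribute and $S=Z$, testing with $h(y)=y$ gives $\operatorname{Unf}(Y)\le\Delta(Y;S)^2$. This is a quantitative form of the theorem in [1].

Our lower bounds hold in a simple instance of (1):
$$X=(Z,U)+\epsilon\in\mathbb R^{d+1},\qquad Z\in\{\pm1\}^d,\quad U\sim N(0,1),\quad \epsilon\sim N(0,\varsigma^2I),\quad 0\le\varsigma\le\tfrac1{20}. \tag{3}$$
Only the law of $Z$ remains to be chosen. We begin with independent attributes and then turn to the worst case.

### 2.1 Warm Up: Independent Attributes

The means of $k$ domains constrain at most $k$ directions. Along the other directions, a split has to detect unfairness through variances and higher moments. The following property obstructs this.

**Definition 2.1.** A finitely supported random vector $x\in\mathbb R^d$ is *$(m,\eta)$-round* if, for every subspace $F$ of dimension at most $m$, there is a positive semidefinite matrix $Q$ with
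$$QF=0,\qquad x^\top Qx\le\tfrac32\ \text{ a.s.},\qquad \mathbb E\,|x^\top Qx-1|\le\eta .$$

In words, after any $m$ directions are discarded, the population still lies close to a possibly degenerate ellipsoid. For a target unfairness $u\in(0,0.99]$, put
$$J(u)=1+\left\lceil \frac{6\log d}{\log(1/u)}\right\rceil .$$
We always have $J(u)=O(\log d)$, and $J(1/d)=7$.

**Theorem 2.2.** *Consider model (3) with large $d$ and $\mathbb EZZ^\top\succeq I/2$. Let $0<u\le0.99$, and suppose that $Z/\sqrt d$ is $(kJ(u),\eta)$-round with $d^{-2}\le\eta\le c$. Then every split into $k$ domains admits a feature $Y$ with*
$$|\operatorname{Unf}(Y)-u|\le Cu\eta,\qquad \Delta(Y;S)\le Cu\eta .$$

**Example: independent attributes.** Let $Z$ be uniform on $\{\pm1\}^d$ and $x=Z/\sqrt d$. If $P$ projects onto a subspace of dimension $m\le d/3$, then $x^\top Px$ has mean $m/d$ and variance at most $2m/d^2$. The choice $Q=(I-P)/(1-m/d)$ shows that $x$ is $(m,3\sqrt m/d)$-round. Hence, when $kJ(u)\le d/3$, every split admits a feature of unfairness about $u$ and misalignment $O\big(u\sqrt{kJ(u)}/d\big)$.

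*Proof sketch of Theorem 2.2.* We build the weight vector $v$ by a random walk run for time $u$. Each step is orthogonal to the gradients of the first $J$ moments of $\langle v,x\rangle$ in every domain, which imposes $kJ$ linear constraints. Roundness supplies a step covariance that respects these constraints and still gives the score $\langle v,x\rangle$ a diffusion rate close to one, on average over the population. The score distribution in each domain then follows the heat equation up to a drift of size $\eta$. All domains end near the same Gaussian. The full proof is in Appendix A.1.

### 2.2 The Worst-Case Population

Dependent attributes can be much rounder than independent ones.

**Theorem 2.3.** *There is an absolute constant $\alpha>0$ with the following property. Let $N=\lfloor\alpha d^2\rfloor$, and draw $x_1,\dots,x_N$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. With probability $1-o(1)$, for every subspace $F$ of dimension $m\le d/\log^8d$ there is $Q\succeq0$ with $QF=0$ and*
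$$x_i^\top Qx_i\le1\ \text{ for all } i,\qquad \sum_{i=1}^N\big(1-x_i^\top Qx_i\big)\le100\,m .$$

The order $m$ is optimal, since $F$ may contain $m$ of the points. Combining the last two theorems gives our main result.

**Theorem 2.4.** *For every large $d$ there is a law of $Z$ on $\{\pm1\}^d$ such that the following holds in model (3). For every $k\le d/\log^{10}d$, every split $S$ into $k$ domains and every $u\in(0,0.99]$, some feature $Y$ satisfies*
$$\operatorname{Unf}(Y)=u\,\big(1+O(1/d)\big),\qquad
\Delta(Y;S)\le C\,u\,\frac{k}{d^2}\left(1+\frac{\log d}{\log(1/u)}\right).$$
*For fixed $u$ and $d\to\infty$, uniformly over splits,*
$$\mathbb P(\operatorname{sign}Y\ne\operatorname{sign}Y')\to\frac{\arccos(1-u)}{\pi}.$$

At $u=0.99$ the limit exceeds $0.49$. The classifier $\operatorname{sign}Y$ is then almost a fresh coin toss when the protected attributes are resampled. Two consequences follow.

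1. If there are two domains, each holding a constant fraction of the data, the laws of $Y$ on them are within $O(\log d/d^2)$ in total variation and in $W_1$.
2. The law of $(Y,S)$ is within $\Delta/2$ of the product of its marginals in total variation. Any test that distinguishes the two with constant advantage therefore needs $\Omega(d^2/(k\log d))$ samples of $(Y,S)$.

Since $Y$ is linear, the obstruction applies to every representation class that contains the linear maps.

We close this subsection by comparing with earlier work.

1. *Counting domains.* Chen *et al.* [5] and Wang *et al.* [6] show that second moments can identify invariant features from far fewer than $d$ environments. The idea of using second moments, on which Section 3 relies, is theirs. Their environments are given, whereas we optimize over all splits and ask for the best stability constant. Recent limits on finitely many fairness criteria [7] and on linear representation repair [8] concern two fixed groups.
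2. *Information and projection bounds.* For independent attributes, some coordinate has $I(Z_i;S)\le(\log k)/d$. This gives total variation $O(\sqrt{\log k/d})$; see [9] for such contraction arguments. Typical projections are nearly Gaussian [10], with error of order $1/d$ for independent coordinates [11]. Theorem 2.4 reaches the scale $d^{-2}$ by adapting the direction to the split.
3. *Ellipsoid fitting.* Fitting one ellipsoid to random points [12] is possible for $cd^2$ points [13], and sharp thresholds are now known [14, 15, 16]. For sign vectors that problem is trivial, as they lie on a sphere. The content of Theorem 2.3 is uniformity over subspaces chosen after the points are seen. We borrow the use of the lifted Gram matrix from [13].
4. *Constrained walks.* Walks that are guided by a semidefinite program, or kept orthogonal to a list of constraints, come from discrepancy theory [17, 18].

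### 2.3 Extension to Splits That Use the Features

Splits that also look at $X$ or at the labels do not escape the total variation bound. In (3), take $\varsigma=0$ and $U\sim N(0,I_r)$, and let $S$ be any $k$-valued random variable. By independence,
$$\sum_{a=1}^r I(U_a;Z,S)\le I(U;Z,S)=I(U;S\mid Z)\le\log k .$$
By Pinsker's inequality, some $U_a$ is within $\sqrt{\log k/(2r)}$ in total variation of being independent of $(Z,S)$. Use this coordinate as the Gaussian part of $Y$ in Appendix A.1. Theorem 2.4 then holds for the bounded test functions in (2), with an additional error $C\sqrt{\log k/r}$ that vanishes as $r\to\infty$.

## 3 Individual Fairness via an Optimal Split

We now show that no population is essentially worse than the one in Theorem 2.4.

Suppose first that one domain consisted of a single attribute value $z_0$. A feature would have no variance from $Z$ on that domain, so matching its variance to that of the whole population would force fairness. However, $z_0$ may have negligible probability. We imitate such a domain by a bounded reweighting that reproduces the values of all quadratic polynomials at $z_0$. Lewis's change of density [19] provides the reweighting.

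**Theorem 3.1.** *Let $2\le k\le d$. In every model (1) there is a split into at most $k$ domains, each of probability at least $1/(2k)$, such that every feature satisfies*
$$\operatorname{Unf}(Y)\le C\,\frac{d^2}{k}\cdot\frac{\log d}{\log(2d/k)}\cdot\Delta_{\rm mom}(Y;S).$$
*The split depends only on the law of $Z$.*

In particular, two suitably chosen domains extend the exact theorem of [1] to any number of attributes. Only its stability deteriorates.

Let $K(d,k)$ be the infimum of all $K$ such that every model (1) has a split into at most $k$ domains with $\operatorname{Unf}(Y)\le K\Delta(Y;S)$ for all features. Theorem 3.1 and the case $u=1/d$ of Theorem 2.4 give the following.

**Corollary 3.2.** *Fix $\gamma\in(0,1)$. As $d\to\infty$, uniformly over $2\le k\le d^{1-\gamma}$,*
$$K(d,k)=\Theta_\gamma(d^2/k).$$
*The same holds with $\Delta_{\rm mom}$ in place of $\Delta$.*

Thus, in the worst case, adding all bounded and all Lipschitz discriminators to moment matching gains only a constant factor.

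## 4 Conclusion

With $d$ protected attributes and $k\le d^{1-\gamma}$ domains, the best splitting strategy converts misalignment into an IF guarantee at a worst-case cost of order $d^2/k$. The loss comes from compressing $Z$ into a domain label. Methods that use the full cross-covariance with $Z$, such as linear concept erasure [20], are not subject to it.

Our analysis has three limitations. It is asymptotic in $d$, so it does not explain the particular numbers in the experiments of [1]. At constant unfairness, our two bounds differ by a factor $\log d$. Finally, Theorem 3.1 uses a second-moment test, and the price with bounded discriminators alone could be higher.

## References

[1] D. Mukherjee, F. Petersen, M. Yurochkin, Y. Sun. Domain adaptation meets individual fairness. And they get along. NeurIPS, 2022.

[2] Y. Ganin et al. Domain-adversarial training of neural networks. JMLR, 2016.

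[3] J. Shen, Y. Qu, W. Zhang, Y. Yu. Wasserstein distance guided representation learning for domain adaptation. AAAI, 2018.

[4] B. Sun, J. Feng, K. Saenko. Return of frustratingly easy domain adaptation. AAAI, 2016.

[5] Y. Chen, E. Rosenfeld, M. Sellke, T. Ma, A. Risteski. Iterative feature matching: toward provable domain generalization with logarithmic environments. arXiv:2106.09913.

[6] H. Wang, H. Si, B. Li, H. Zhao. Provable domain generalization via invariant-feature subspace recovery. arXiv:2201.12919.

[7] D. Matsui Smola, A. Smola. The Pokémon theorem: fairness criteria can't catch 'em all. arXiv:2605.09221.

[8] A. Aimoldin, Y. Chen, A. Mussabayeva, X. Liu. Detecting a shift is not enough: exact minimax limits of linear representation repair. arXiv:2610.08069.

[9] J. Acharya, C. Canonne, H. Tyagi. Inference under information constraints I: lower bounds from chi-square contraction. IEEE Trans. Inf. Theory, 2020.

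[10] P. Diaconis, D. Freedman. Asymptotics of graphical projection pursuit. Ann. Statist., 1984.

[11] B. Klartag, S. Sodin. Variations on the Berry–Esseen theorem. Theory Probab. Appl., 2012.

[12] J. Saunderson, V. Chandrasekaran, P. Parrilo, A. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. SIAM J. Matrix Anal. Appl., 2012.

[13] A. Bandeira, A. Maillard, S. Mendelson, E. Paquette. Fitting an ellipsoid to a quadratic number of random points. arXiv:2307.01181.

[14] T. Misiakiewicz, G. Wen. The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184.

[15] S. de la Cerda, A. Potechin, M. Tulsiani, J. Xu. Sharp phase transition for ellipsoid fitting. arXiv:2608.12415.

[16] F. Koehler, Y. Sohn. Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372.

[17] N. Bansal. Constructive algorithms for discrepancy minimization. FOCS, 2010.

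[18] S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. arXiv:1203.5747.

[19] D. R. Lewis. Finite dimensional subspaces of $L_p$. Studia Math., 1978.

[20] N. Belrose et al. LEACE: perfect linear concept erasure in closed form. NeurIPS, 2023.

[21] R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann. Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. arXiv:0904.4723.

[22] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[23] Y. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. IEEE Trans. Inf. Theory, 2010.

## A Proofs of the Theorems

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms.

### A.1 Proof of Theorem 2.2

We use the following lemma, proved in Appendix B.1.

**Lemma A.1.** *Let $J\ge2$ be an integer, let $0<u\le0.99$, and let $x$ be $(kJ,\eta)$-round. Let $S$ be a $k$-valued variable on the same probability space, and let $G\sim N(0,1)$ be independent of $(x,S)$. There is $v\in\mathbb R^d$ such that $Y_0=\langle v,x\rangle+\sqrt{1-u}\,G$ has mean zero and*
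$$\sum_s\sup_{h\in\mathcal H}\Big|\mathbb E\big[1_s\,(h(Y_0)-\mathbb Eh(G))\big]\Big|\le Cu\big(\eta+Ju^{(J-1)/2}\big). \tag{4}$$

Apply it with $x=Z/\sqrt d$ and $J=J(u)$. Since $Ju^{(J-1)/2}\le Jd^{-3}\le\eta$, the left side of (4) is at most $\beta:=Cu\eta$. Choose $c$ so that $\beta\le1/2$.

Put $\tau^2=\mathbb EY_0^2$. Taking $h(y)=y^2$ gives $|\tau^2-1|\le\beta$. Hence
$$\mathbb E\langle v,x\rangle^2=u+\tau^2-1\le2 .$$
Because $\mathbb EZZ^\top\succeq I/2$, it follows that $\|v\|_2^2/d\le4$.

Let $\phi=(v/\sqrt d,a)$. Then $\phi^\top X$ is $\langle v,x\rangle$ plus an independent centered Gaussian of variance $\varsigma^2\|v\|_2^2/d+a^2(1+\varsigma^2)$. The first summand is at most $0.01\le1-u$, so we can choose $a$ to make this variance $1-u$. Then $(\phi^\top X,Z,S)$ has the law of $(Y_0,Z,S)$.

The feature $Y=\phi^\top X/\tau$ has
$$\operatorname{Unf}(Y)=\frac{u+\tau^2-1}{\tau^2}=u+O(\beta).$$
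Replacing $\mathbb Eh(G)$ by $\mathbb Eh(Y_0)$ at most doubles the left side of (4). For $h\in\mathcal H$, the function $h(\cdot/\tau)$ is an element of $\mathcal H$ multiplied by a factor at most 2. Therefore $\Delta(Y;S)\le4\beta$. ∎

### A.2 Proof of Theorem 2.3

Write $\ell=\log d$. Define a linear map $\mathcal L$ from symmetric matrices to $\mathbb R^N$, and its adjoint, by
$$(\mathcal LM)_i=x_i^\top Mx_i-\frac{\operatorname{tr}M}{d},\qquad \mathcal L^*y=\sum_iy_i\Big(x_ix_i^\top-\frac Id\Big).$$
The next two lemmas are proved in Appendices B.2 and B.3.

**Lemma A.2.** *For a small enough absolute constant $\alpha\le1/3600$, the following hold with probability $1-o(1)$.*

*(a) $\|\mathcal L\mathcal L^*-I\|\le1/20$.*

*(b) $\langle x_i,x_j\rangle^2\le C\ell/d$ for $i\ne j$. Also $\|\sum_{i\in T}x_ix_i^\top\|\le2$ whenever $|T|\le d/\ell^2$, and $\frac dN\sum_ix_ix_i^\top\succeq I/2$.*

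*(c) For all symmetric $M$ and all $y\in\mathbb R^N$,*
$$\sum_i|y_i|\Big(|(\mathcal LM)_i|-\frac{\ell^2\|M\|_F}{d}\Big)_+\le C\ell\,\|M\|_*\Big(\|y\|_\infty+\frac{\|y\|_2}{\sqrt d}\Big).$$

*(d) For all symmetric $M$ of rank at most $d/\ell^6$,*
$$\sum_i\min\Big\{|(\mathcal LM)_i|,\ \frac{\ell^2\|M\|_F}{d}\Big\}^2\le9\alpha\|M\|_F^2 .$$

**Lemma A.3.** *Let $\nu=d/\ell^7$ and $\|y\|_\diamond=\max\{\|y\|_\infty,\|y\|_2/\sqrt\nu\}$. On the event of Lemma A.2, for every $y\in\mathbb R^N$ there is a symmetric $R$ with $x_i^\top Rx_i=y_i$ for all $i$ and $\|R\|\le16\|y\|_\diamond$.*

Work on this event and fix $F$. Consider the semidefinite program, over matrices supported on $F^\perp$,
$$\max\ \sum_ix_i^\top Qx_i\quad\text{subject to}\quad Q\succeq0,\quad x_i^\top Qx_i\le1\ \text{ for all }i.$$
The maximum is attained because the $x_i$ span $\mathbb R^d$. Half the projection onto $F^\perp$ is strictly feasible, so strong duality holds and the dual is attained.

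Thus there are $\lambda_i\ge0$, with sum equal to the optimal value, such that
$$\Gamma=\sum_iw_ix_ix_i^\top,\qquad w_i=1-\lambda_i\le1,$$
is negative semidefinite on $F^\perp$. At the optimum,
$$\sum_i(1-x_i^\top Qx_i)=\sum_iw_i=\operatorname{tr}\Gamma .$$
In particular $\operatorname{tr}\Gamma\ge0$. If $\Gamma_+$ denotes the positive part of $\Gamma$, this gives $\|\Gamma\|_*\le2\operatorname{tr}\Gamma_+$.

Let $P$ project onto the range of $\Gamma_+$. Its rank $r$ is at most $m$, because that range meets $F^\perp$ trivially. Put $\xi=\mathcal LP$ and $y_i=\min\{\xi_i,1/100\}$. We have $\xi_i\ge-r/d$, and $\|\xi\|_2^2\le2m$ by (a). Since $m\le\nu/\ell$, it follows that $\|y\|_\diamond\le1/100$ for large $d$.

Take $R$ from Lemma A.3 and set $R_1=R+(r/d)I$. Then $\|R_1\|\le1/4$ and
$$x_i^\top(P-R_1)x_i=\big(\xi_i-\tfrac1{100}\big)_+\le25\,\xi_i^2 .$$
These numbers are nonnegative and $w_i\le1$. Therefore
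$$\operatorname{tr}\Gamma_+=\langle\Gamma,R_1\rangle+\langle\Gamma,P-R_1\rangle
\le\tfrac14\|\Gamma\|_*+25\|\xi\|_2^2\le\tfrac12\operatorname{tr}\Gamma_++50m .$$
Hence $\operatorname{tr}\Gamma\le\operatorname{tr}\Gamma_+\le100m$. ∎

### A.3 Proof of Theorem 2.4

Fix points for which the event of Lemma A.2 holds. Let $Z=\sqrt d\,x_i$ with $i$ uniform on $\{1,\dots,N\}$. Then $\mathbb EZZ^\top\succeq I/2$ by (b).

For $k\le d/\ell^{10}$ and large $d$ we have $kJ(u)\le d/\ell^8$. By Theorem 2.3, $x=Z/\sqrt d$ is $(kJ(u),\eta)$-round with $\eta=100\,kJ(u)/N$. This value satisfies $d^{-2}\le\eta=O(1/d)$, so Theorem 2.2 gives the first two claims.

For the last claim, fix $u$ and take any sequence of splits with $d\to\infty$. By (4), $Y_0$ converges in law to $N(0,1)$. Dividing characteristic functions shows that $\langle v,x\rangle$ converges in law to $N(0,u)$. Hence $(Y,Y')$ converges to a pair of standard normals with correlation $1-u$. Their signs differ with probability $\arccos(1-u)/\pi$. ∎

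### A.4 Proof of Theorem 3.1

Let $\mathcal V\subset L^1$ be the space of polynomials of degree at most two, restricted to the support of $Z$. Its dimension is at most $D=(d+1)^2$.

Lewis's theorem [19] states that every finite-dimensional subspace of $L^1$ has a basis $q=(q_1,q_2,\dots)$ with
$$\mathbb E\big[qq^\top/\|q\|_2\big]=I .$$
Take such a basis of $\mathcal V$. Since $1\in\mathcal V$, the vector $q(z)$ never vanishes on the support. Taking traces gives $\mathbb E\|q\|_2\le D$. By Cauchy–Schwarz, $\mathbb E|\langle q,\theta\rangle|\le\sqrt D$ for every unit vector $\theta$.

**Choosing reference points.** Let $m=\lfloor k/2\rfloor$. Draw $z_1,\dots,z_m$ independently from the law of $Z$ conditioned on $\|q(Z)\|_2\le2D$, an event of probability at least $1/2$.

For a fixed unit vector $\theta$, the variables $|\langle q(z_j),\theta\rangle|/(2D)$ lie in $[0,1]$. Their sum has mean at most $m/\sqrt D\le\mu:=k/(2d)$. Put
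$$L=3+\frac{\log(2mD)}{\log(1/\mu)} .$$
By Chernoff's bound, the sum exceeds $L$ with probability at most $(e\mu/L)^L\le\mu^L\le1/(2mD)$.

Write $\theta(z)=q(z)/\|q(z)\|_2$ and
$$\mathcal B=\Big\{z:\sum_j|\langle q(z_j),\theta(z)\rangle|>2DL\Big\}.$$
By Fubini's theorem we can fix the $z_j$ so that $\mathbb E\big[\|q(Z)\|_2\,1_{\mathcal B}(Z)\big]\le1/(2m)$.

**The reweightings.** The matrix $M=\mathbb E[1_{\mathcal B^c}\,qq^\top/\|q\|_2]$ satisfies $\|M-I\|\le1/(2m)$, so $\|M^{-1}-I\|\le1/m$. Define
$$f_j(z)=1_{\mathcal B^c}(z)\,\langle M^{-1}q(z_j),\theta(z)\rangle .$$
Then $\mathbb E[f_jq]=q(z_j)$. Consequently,
$$\mathbb E[f_j(Z)p(Z)]=p(z_j)\ \text{ for all }p\in\mathcal V,\qquad \sum_j|f_j|\le2D(L+1). \tag{5}$$

**The split.** Let $\kappa=1/(4D(L+1))$, and let $f_j^\pm$ be the positive and negative parts of $f_j$. Use $2m$ domains, with
$$\mathbb P\big(S=(j,\pm)\mid Z\big)=\kappa f_j^\pm(Z)+\frac{1-\kappa\sum_i|f_i(Z)|}{2m}.$$
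These probabilities sum to one, and each is at least $1/(4m)\ge1/(2k)$.

Any feature is $g(Z)$ plus a centered variable independent of $(Z,S)$. Here $g$ is affine, $\mathbb Eg=0$, and $\mathbb Eg^2=\operatorname{Unf}(Y)=:u$. We have
$$\operatorname{Cov}\big(1_{(j,+)}-1_{(j,-)},\,h(Y)\big)=\kappa\operatorname{Cov}\big(f_j(Z),h(Y)\big).$$
By (5), this equals $\kappa g(z_j)$ for $h(y)=y$, and $\kappa(g(z_j)^2-u)$ for $h(y)=y^2$.

Since $u\le1$, every real $a$ satisfies $\max\{|a|,|a^2-u|\}\ge u/2$. Summing over $j$ gives $\Delta_{\rm mom}(Y;S)\ge m\kappa u/2$. Finally, $m\ge k/3$ and $L+1\le C\log d/\log(2d/k)$. ∎

## B Proofs of Auxiliary Lemmas

### B.1 Proof of Lemma A.1

**Hermite expansions.** Define polynomials $H_j$ by
$$e^{\lambda a-\lambda^2t/2}=\sum_{j\ge0}\frac{\lambda^j}{j!}H_j(a,t).$$
Primes denote derivatives in $a$. The generating function gives $\partial_tH_j=-\frac12H_j''$ and $H_j''=j(j-1)H_{j-2}$. It also gives $H_j(0,0)=0$ for $j\ge1$, and
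$$H_j(a,t)=\mathbb EH_j\big(a+\sqrt{t'-t}\,G,\ t'\big)\qquad(t\le t').$$

Cramér's classical inequality for Hermite polynomials gives $|H_j(a,1)|\le2\sqrt{j!}\,e^{a^2/4}$. By scaling and the last identity, for $0\le t\le u$,
$$|H_j(a,t)|\le2\sqrt{j!}\,u^{j/2}\,\omega(a,t),\qquad \omega(a,t):=\mathbb E\exp\frac{(a+\sqrt{u-t}\,G)^2}{4u}. \tag{6}$$

Expand $h\in\mathcal H$ in Gaussian $L^2$ as $\sum_j\hat h_jH_j(\cdot,1)/\sqrt{j!}$. Then $\hat h_0=\mathbb Eh(G)$, and $\hat h_j^2\le\operatorname{Var}h(G)\le2$ for $j\ge1$. For $0\le t\le u$, put
$$\psi_h(a,t):=\mathbb Eh\big(a+\sqrt{1-t}\,G\big)=\sum_j\frac{\hat h_j}{\sqrt{j!}}H_j(a,t)=\hat h_0+p_h(a,t)+\rho_h(a,t),$$
where $p_h$ collects the terms $1\le j\le J$ and $\rho_h$ the terms $j>J$. The expansion is valid because $N(a,1-t)$ has a square-integrable density relative to $N(0,1)$.

Since $1-t\ge0.01$, differentiating the Gaussian kernel gives $|\psi_h''|\le C$ for all $h\in\mathcal H$. Summing (6) over the tail, and using $u\le0.99$, we obtain
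$$|\rho_h|\le Cu^{(J+1)/2}\,\omega,\qquad |p_h''|\le|\psi_h''|+|\rho_h''|\le C+CJu^{(J-1)/2}\,\omega. \tag{7}$$

**The walk.** Fix $n$, and let $\delta=u/n$, $t_r=r\delta$ and $v_0=0$. Given $v_r$, write $g_r=\langle v_r,x\rangle$ and
$$F_r=\operatorname{span}\big\{\mathbb E[1_s\,g_r^{\,j}\,x]:\ 1\le s\le k,\ 0\le j<J\big\}.$$
This space has dimension at most $kJ$. Let $Q_r$ be the matrix that roundness provides for $F_r$, and set
$$v_{r+1}=v_r+\sqrt\delta\,Q_r^{1/2}\varepsilon_r,$$
where the $\varepsilon_r$ are independent and uniform on $\{\pm1\}^d$.

We write $\mathbf E$ for expectation over the walk and keep $\mathbb E$ for the population. Put $\zeta_r=g_{r+1}-g_r$ and $\sigma_r^2=x^\top Q_rx$. Each step is orthogonal to $F_r$. Thus, along every path,
$$\mathbb E[1_s\,p(g_r)\,\zeta_r]=0\quad\text{for every polynomial $p$ of degree less than $J$}. \tag{8}$$
In particular, $\mathbb Eg_n=0$.

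Fix $x$. Conditionally on the past, $\zeta_r$ is a Rademacher sum of variance $\delta\sigma_r^2\le3\delta/2$, and $|\zeta_r|\le\sqrt{3d\delta/2}$. Hence $V=g_r+\sqrt{u-t_r}\,G$ has moment generating function at most $e^{3u\lambda^2/4}$. Now $e^{V^2/(4u)}$ is the average of $e^{VG'/\sqrt{2u}}$ over an independent standard normal $G'$. Therefore
$$\mathbf E\,\omega(g_r,t_r)\le\mathbb Ee^{3G'^2/8}=2. \tag{9}$$
The same moment generating function bound controls every moment of $g_r$, uniformly in $r$ and $n$.

**Evolution of low-degree terms.** In this step, $O(\cdot)$ may depend on $d$ and $J$ but not on $n$. For $1\le j\le J$, Taylor's formula gives
$$H_j(g_{r+1},t_{r+1})-H_j(g_r,t_r)=\zeta_rH_j'(g_r,t_r)+\tfrac12(\zeta_r^2-\delta)H_j''(g_r,t_r)+O\big(\delta^{3/2}(1+|g_r|)^J\big).$$
Multiply by $1_s$, apply $\mathbb E$, and sum over $r$. The first term vanishes by (8). For fixed $x$, the quantities $(\zeta_r^2-\delta\sigma_r^2)H_j''(g_r,t_r)$ are martingale differences with second moments $O(\delta^2)$. It follows that
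$$\mathbb E[1_sH_j(g_n,u)]=\frac\delta2\sum_{r<n}\mathbb E\big[1_s(\sigma_r^2-1)H_j''(g_r,t_r)\big]+e_{s,j},\qquad \mathbf E|e_{s,j}|=O(\sqrt\delta). \tag{10}$$

**Conclusion.** Take $v=v_n$. Integrating out $G$,
$$\mathbb E[1_s(h(Y_0)-\hat h_0)]=\mathbb E\big[1_s\,(p_h+\rho_h)(g_n,u)\big].$$
Apply (10) to the terms of $p_h$. Then use (7) together with $|\sigma_r^2-1|\le1$ and $\mathbb E|\sigma_r^2-1|\le\eta$. Along every path, the left side of (4) is at most
$$Cu\eta+Cu^{(J+1)/2}\,\mathbb E\omega(g_n,u)+CJu^{(J-1)/2}\,\delta\sum_{r<n}\mathbb E\omega(g_r,t_r)+2\sum_{s,j}|e_{s,j}| .$$
By (9) and (10), the $\mathbf E$-expectation of this bound is at most $Cu(\eta+Ju^{(J-1)/2})$ once $n$ is large enough. Some path therefore satisfies (4). ∎

### B.2 Proof of Lemma A.2

Let $z_i=\sqrt d\,x_i$. We use the Hanson–Wright inequality [22, Theorem 6.2.1]:
$$\mathbb P\big(|z_i^\top Mz_i-\operatorname{tr}M|>t\big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\|M\|_F^2},\frac{t}{\|M\|}\Big\}\Big).$$

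**(a)** We use the following case of [21, Theorem 3.3 and (3.9)]. Let $\Xi_1,\dots,\Xi_N\in\mathbb R^n$, with $N\le n$, be independent centered vectors of length $\sqrt n$. Suppose their one-dimensional marginals have subexponential norm bounded by an absolute constant. Then, with probability at least $1-Ce^{-c\sqrt N}$,
$$\big\|\big(\langle\Xi_i,\Xi_j\rangle/n\big)_{i,j}-I\big\|\le C\sqrt{N/n}\,\log\big(e\sqrt{n/N}\big).$$

Take $\Xi_i=(z_{ia}z_{ib})_{a<b}$ and $n=\binom d2$. Hanson–Wright verifies the subexponential hypothesis. The matrix $\mathcal L\mathcal L^*$ is $1-1/d$ times the normalized Gram matrix above. This proves (a) for small $\alpha$.

**(b)** The first claim follows from Hoeffding's inequality and a union bound.

For the others, recall that for $a\ge b$ the singular values of an $a\times b$ random sign matrix lie within $C(\sqrt b+t)$ of $\sqrt a$ with probability at least $1-2e^{-t^2}$ [22, Theorem 4.6.1]. For the second claim, apply this with $t=c\sqrt d$ to each of the $e^{O(d/\ell)}$ submatrices of size $d\times|T|$. For the third, apply it with the same $t$ to the full $N\times d$ matrix.

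**(c)** Fix a projection $P$ of rank $r\ge1$, and let $\vartheta(t)=\min\{t^2/r,t\}$. This function is superadditive because $\vartheta(t)/t$ is nondecreasing. Put
$$\zeta_i=\big(d\,|(\mathcal LP)_i|-C_1\ell\sqrt r\big)_+ .$$
For $C_1\ge1$ we have $\vartheta(C_1\ell\sqrt r)\ge C_1\ell$. If $C_1$ is large enough, Hanson–Wright gives
$$\mathbb P(\zeta_i>t)\le2d^{-2}e^{-c\vartheta(t)}\qquad(t\ge0).$$
Hence $\mathbb Ee^{c\vartheta(\zeta_i)/2}\le1+2d^{-2}$. By independence and $N\le d^2$,
$$\mathbb P\Big(\sum_i\vartheta(\zeta_i)>C_2rd\ell\Big)\le e^{2-cC_2rd\ell/2}.$$

The rank-$r$ projections have a $d^{-2}$-net in operator norm of size $e^{Crd\ell}$. Passing to the nearest net point changes each $d(\mathcal LP)_i$ by at most $2/d$. Take $C_2$ large, and take a union bound over the nets and over $r$. With probability $1-o(1)$, every projection $P$ of every rank $r$ admits numbers $\zeta_i\ge0$ such that
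$$d\,|(\mathcal LP)_i|\le(C_1+1)\ell\sqrt r+\zeta_i,\qquad\sum_i\vartheta(\zeta_i)\le C_2rd\ell. \tag{11}$$
The entries with $\zeta_i\le r$ have sum of squares at most $C_2r^2d\ell$. The remaining entries have sum at most $C_2rd\ell$. Therefore, for all $y$,
$$\frac1d\sum_i|y_i|\zeta_i\le C\ell\,r\Big(\|y\|_\infty+\frac{\|y\|_2}{\sqrt d}\Big). \tag{12}$$

Next consider a positive semidefinite matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge\lambda_{d+1}=0$. It equals $\sum_jc_jP_j$, where $c_j=\lambda_j-\lambda_{j+1}$ and $P_j$ is a projection of rank $j$. These coefficients satisfy
$$\sum_jc_j\,j=\sum_j\lambda_j,\qquad \sum_jc_j\sqrt j\le\sum_j\frac{\lambda_j}{\sqrt j}\le\sqrt{1+\ell}\,\Big(\sum_j\lambda_j^2\Big)^{1/2}.$$

Decompose the positive and negative parts of $M$ in this way, and sum (11) with the weights $c_j$. The first terms on the right total at most $C\ell^{3/2}\|M\|_F\le\ell^2\|M\|_F$. Applying (12) to the second terms gives (c).

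**(d)** Fix $M$ with $\|M\|_F=1$. Then $\mathbb E(\mathcal LM)_i^2\le2/d^2$. The summands in (d) are independent, lie in $[0,\ell^4/d^2]$, and have total mean at most $2\alpha$. By Chernoff's bound, their sum exceeds $4\alpha$ with probability at most $\exp(-2\alpha d^2/(3\ell^4))$.

The symmetric matrices of unit Frobenius norm and rank at most $d/\ell^6$ have a $d^{-3}$-net of size $\exp(Cd^2/\ell^5)$. A union bound therefore applies. Finally, the square root of the sum is $2\sqrt N$-Lipschitz in $M$ on the Frobenius unit sphere. It is thus at most $2\sqrt\alpha+2\sqrt N\,d^{-3}\le3\sqrt\alpha$ for all such $M$. The claim follows by homogeneity. ∎

### B.3 Proof of Lemma A.3

We truncate and iterate, as in the construction of Kashin representations [23], but we truncate eigenvalues rather than coefficients. It suffices to prove the following.

**Claim.** If $\|y\|_\diamond\le1$, there is a symmetric $R$ with $\|R\|\le4$ and $\|y-\mathcal LR\|_\diamond\le1/2$.

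Indeed, applying the claim to the successive residuals and summing gives $\mathcal LR=y$ with $\|R\|\le8\|y\|_\diamond$. The matrix $R-(\operatorname{tr}R/d)I$ then has the required properties.

To prove the claim, write $y=y'+y''$, where $y'$ keeps the entries of absolute value above $\ell^{-2}$.

**Large entries.** The vector $y'$ has at most $\nu\ell^4=d/\ell^3$ nonzero entries. Let $R'=\mathcal L^*y'$. By (b), $\|R'\|\le3$. Since $(\mathcal L\mathcal L^*)_{ij}=\langle x_i,x_j\rangle^2-1/d$, (b) also gives
$$\|y'-\mathcal LR'\|_\infty\le C\ell^{-2}.$$

**Small entries.** Decompose $\mathcal L^*y''=R''+M$ spectrally, where $M$ carries the eigenvalues of absolute value above $1/10$. Then $\|R''\|\le1/10$ and $\|M\|_*\le10\|M\|_F^2$. By (a), $\|M\|_F^2\le2\nu$, so $M$ has rank at most $200\nu\le d/\ell^6$.

Split each $|(\mathcal LM)_i|$ at the level $\ell^2\|M\|_F/d$. Bound the lower part by (d) and Cauchy–Schwarz, and the upper part by (c). This gives
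$$\|M\|_F^2=\langle y'',\mathcal LM\rangle\le3\sqrt{\alpha\nu}\,\|M\|_F+C\ell\big(\ell^{-2}+\ell^{-7/2}\big)\|M\|_F^2 .$$
For large $d$, we conclude that $\|M\|_F\le6\sqrt{\alpha\nu}\le\sqrt\nu/10$.

**The residual.** Let $R=R'+R''$, so that $\|R\|\le4$. In the sup norm,
$$\|y-\mathcal LR\|_\infty\le\|y'-\mathcal LR'\|_\infty+\|y''\|_\infty+2\|R''\|\le C\ell^{-2}+\tfrac15\le\tfrac12 .$$
Moreover, $y-\mathcal LR=(I-\mathcal L\mathcal L^*)y+\mathcal LM$. By (a),
$$\|y-\mathcal LR\|_2\le\frac{\sqrt\nu}{20}+2\|M\|_F\le\frac{\sqrt\nu}{2}.$$
This proves the claim. ∎
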